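\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits to Bias Correction in Panel Data Estimation of Individual Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moon and Newey (2026) show that fixed effects estimates of individual demand have a simultaneity bias of order $1/M$ in markets with $M$ consumers. We ask whether any estimator can remove it. For their linear model, with i.i.d.\ shocks and bounds on moments and slopes, we find the minimax error from $n$ market-periods with $K$ sampled consumers in each. It is of order $(nK)^{-1/2}+\min\{1/M,\,M/\sqrt{nK(K-1)}\}$. The bias therefore dominates sampling error once $nK\gg M^2$, but cannot be uniformly corrected until $nK(K-1)\gg M^4$. For binary choice with unknown nonparametric supply, no sample size need suffice. We construct logit economies, with upward sloping supply independent of preferences, whose price coefficients differ by order $1/M$ and which have exactly the same distribution of the price and all $M$ purchases. For identical consumers and a bounded price range, we find the sharp condition on the logit parameters under which this can happen.
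\end{abstract}

\section{Introduction}

An estimator whose bias has a simple leading term can often be improved by estimating that term and subtracting it. A familiar case is the incidental parameter bias in long panels (Hahn and Newey, 2004). Moon and Newey (2026) derive a simple formula for a different panel bias, which arises because each of the $M$ consumers in a market has some influence on its price. When idiosyncratic preferences are uncorrelated with each other and with supply shocks, this bias is of order $1/M$. Here we ask whether that order reflects the choice of estimator or a limit on what the data contain.

We begin with their linear model with individual and time effects, under i.i.d.\ shocks and bounds on moments and slopes. With $K$ consumers sampled in each of about $n$ market-periods, the smallest worst-case error of any estimator of the price coefficient is of order
\begin{equation}\label{rate}
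\rho\equiv\frac1{\sqrt{nK}}+\min\left\{\frac1M,\ \frac{M}{\sqrt{nK(K-1)}}\right\},
\end{equation}
where the minimum is $1/M$ if $K=1$. With one consumer per market the order $1/M$ cannot be improved. With two or more the coefficient is point identified, but fixed effects remains rate optimal until $nK^2$ is of larger order than $M^4$. This happens because the data reveal the bias only through its square.

We then turn to discrete choice, for which Moon and Newey conjecture that treating prices as exogenous is approximately correct. We study one good, a bounded price range, and an unknown upward sloping supply curve that is independent of preferences. Here an error of order $1/M$ can be unavoidable even when every consumer is observed in infinitely many markets. We construct such examples in every smooth demand family with three or more nonredundant parameters.

The two-parameter logit is a borderline case. Multiply the absolute price coefficient, the width of the price range, and the purchase probability at the lowest price. Among logit models for identical consumers in which this product is at most one, two consumers per market identify demand. Whenever it exceeds one, there is a supply for which even a census leaves an ambiguity of order $1/M$ in the price coefficient. On both sides of the threshold, the second term of \eqref{rate} is a lower bound on worst-case error in large markets.

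Several lines of research bear on these results. Cushing and McGarvey (1985) and Kennan (1989) warned that disaggregation alone does not remove simultaneity. Moon and Newey (2026), the closest work, give conditions under which it nearly does, and Chernozhukov et al.\ (2026) use those conditions to motivate panel demand estimates. Moon and Newey calculate the bias of particular estimators. We give lower bounds that apply to all estimators.

Identification through covariance restrictions is classical (Hausman and Taylor, 1983; Hausman, Newey, and Taylor, 1987; see also MacKay and Miller, 2025). Gabaix and Koijen (2024) exploit uncorrelated shocks across units. Qian (2023) shows that such restrictions identify spillovers among a fixed number of units, even of equal size, with a sign restriction choosing between two roots. Our corrected estimator applies that idea, which we do not claim as new. Banafti and Lee (2022) and Gopalan Ramachandran (2026) study how granular instruments weaken as the number of observed units grows. Our contribution is the minimax rate, jointly in $n$, $K$ and $M$, when only part of each market need be observed. Its mechanism is a near failure of first order identification, of the kind studied by Sargan (1983) and Rotnitzky et al.\ (2000).

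Our discrete choice market is a call auction. Derksen, Kleijn, and de Vilder (2019) derive distributions of price and volume in such auctions. In a second-price auction of one unit with a known number of symmetric independent bidders, the price alone identifies the distribution of values (Athey and Haile, 2002). Our examples show how much can be lost when supply is random and unknown.

Section 2 treats the linear model, Section 3 a general binary choice model, and Section 4 the logit. The Appendix contains the proofs.

\section{A Linear Demand Model with Several Consumers per Market}

In this section we find the best attainable accuracy in the linear model. There are $N\ge2$ markets with $M$ consumers each, observed for $T\ge2$ periods. Individual demand and average supply are
\[
q_{imt}=\beta p_{mt}+\alpha_{im}+\phi_t+\eta_{imt},\qquad
\bar q_{mt}=\gamma+\delta p_{mt}+\varepsilon_{mt},
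\]
where a bar denotes an average over all $M$ consumers, and $\alpha_{im},\phi_t,\gamma$ are unrestricted constants. With $\lambda\equiv1/(\delta-\beta)$, the equilibrium price is
\[
p_{mt}=\lambda(\bar\alpha_m+\phi_t-\gamma)+u_{mt},\qquad u_{mt}\equiv\lambda(\bar\eta_{mt}-\varepsilon_{mt}).
\]
We observe prices and the quantities of consumers $i=1,\dots,K$ in each market. Let $n\equiv(N-1)(T-1)$, and fix a constant $A\ge120$.

\begin{assumption}\label{a1}
\begin{enumerate}[(i)]
\item The vectors $(\varepsilon_{mt},\eta_{1mt},\dots,\eta_{Mmt})$ have mean zero and are i.i.d.\ over $(m,t)$. The $\eta_{imt}$ are i.i.d.\ over $i$, and $Cov(\varepsilon_{mt},\eta_{imt})=0$.
\item $\beta<0<\delta$ and $1/A\le\delta-\beta\le A$.
\item $\eta_{imt}$ and $\varepsilon_{mt}$ have variances at least $1/A$ and fourth moments at most $A$.
\end{enumerate}
\end{assumption}

Part (i) is an i.i.d.\ version of the orthogonality condition of Moon and Newey. Parts (ii) and (iii) keep the model away from degenerate cases. Writing $\sigma^2\equiv Var(\eta_{imt})$ and $v\equiv Var(u_{mt})$, their formula for the fixed effects bias is $b=\lambda\sigma^2/(Mv)$. It is positive and of exact order $1/M$.

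Let $W$ be the projection on $\mathbb R^{NT}$ that removes market and time means. It has rank $n$, and we write $\langle x,y\rangle\equiv x'Wy/n$. Let $q_i$ stack the quantities of the $i$th consumer of each market. The fixed effects estimator is
\[
\hat\beta\equiv\frac1K\sum_{i=1}^K\frac{\langle p,q_i\rangle}{\langle p,p\rangle}.
\]
The population residuals $\eta_{imt}-bu_{mt}$ of two consumers in one market have covariance $-b^2v$. For $K\ge2$ this suggests the corrected estimator
\[
\tilde\beta\equiv\hat\beta-\sqrt{\frac{\max\{-\hat c,0\}}{\langle p,p\rangle}},\qquad
\hat c\equiv\frac1{K(K-1)}\sum_{i\ne j}\langle q_i-\hat\beta p,\ q_j-\hat\beta p\rangle .
\]

Define $R$ as the infimum of the numbers $r$ for which some estimator is within $r$ of $\beta$ with probability at least $0.95$ in every economy satisfying Assumption \ref{a1}. The estimator may use knowledge of $M$ and $A$.

\begin{theorem}\label{t1}
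For all $N,T\ge2$ and $1\le K\le M$, we have $R\ge\rho/20$. There are constants $C,C_0,n_0$, depending only on $A$, such that $R\le C\rho$ whenever $n\ge n_0$. This upper bound is attained by $\hat\beta$ if $nK(K-1)\le C_0M^4$, and by $\tilde\beta$ otherwise.
\end{theorem}

The theorem distinguishes three ranges of sample size. When $nK\ll M^2$, the bias is negligible relative to sampling error. When $nK(K-1)\gg M^4$, it can be corrected. In between, it is the dominant source of error and no estimator improves on its order. To illustrate, take $M=1000$ and $K=10$ and ignore constants. The bias begins to dominate at $10^5$ market-periods, while correcting it takes $10^{10}$.

Larger markets are also not always helpful. For $K\ge2$ and $M\le(nK^2)^{1/4}$, the minimax error is of order $M/(K\sqrt n)$, which increases with $M$. The influence of a consumer on the price causes the bias, but it is also the only means of measuring it in the least favorable economies.

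Those economies have independent normal shocks and no individual or time effects. They belong to the random coefficient model of Moon and Newey as well, with a degenerate coefficient. The case $K=1$ thus shows that no estimator uniformly improves the order $1/M$ in their Theorems 2 and 4. The bound is a worst case, and it does not exclude gains from further assumptions such as independent nonnormal shocks.

\section{A Discrete Choice Demand Model}

In this section we show that an error of order $1/M$ can survive unlimited data when demand is a binary choice. Markets and periods are i.i.d., so we describe a single one. Prices lie in a bounded interval, normalized to $[0,1]$. A \emph{demand curve} is a continuously differentiable function $D:[0,1]\to(0,1)$ with $D'<0$. Individual and total demand are
\[
q_i(p)=1\{\xi_i<D(p)\},\qquad Q(p)=\sum_{i=1}^Mq_i(p).
\]
The $j$th unit has marginal cost $c_j=G_j^{-1}(\varepsilon)$ for $j=1,\dots,M$, and $c_0=G_0^{-1}(\varepsilon)$ is a reserve price. We call $(G_0,\dots,G_M)$ a \emph{supply}. It is unknown, subject to the following condition for a constant $L$.

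\begin{assumption}\label{a2}
\begin{enumerate}[(i)]
\item $\varepsilon,\xi_1,\dots,\xi_M$ are independent and uniform on $[0,1]$.
\item Each $G_j$ is continuously differentiable, with $G_j(0)=0$, $G_j(1)=1$ and $1/L\le G_j'\le L$.
\item $p(1-p)/L\le M[G_j(p)-G_{j+1}(p)]\le L$ for all $p$ and all $j<M$.
\end{enumerate}
\end{assumption}

Part (i) strengthens orthogonality to independence. Part (ii) keeps the supply shock from vanishing in large markets. Part (iii) makes supply slope upward and limits the price impact of one purchase to order $1/M$.

The price and the observed purchases are
\[
P\equiv\min\{p:\ p\ge c_{Q(p)}\},\qquad y_i\equiv q_i(P).
\]
The minimum exists because $Q$ is nonincreasing and right continuous. If $Q(P)=j<M$, then almost surely demand just below $P$ is at most $j+1$, so $c_j\le P\le c_{j+1}$. Thus $P$ is the lowest market clearing price, and a consumer who is indifferent at $P$ does not buy.

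Let $P_r$ be the price that would result if consumers $1,\dots,r$ bought at every price. Its distribution function is
\begin{equation}\label{Fr}
F_r(p)=E[G_{r+B}(p)],\qquad B\sim\text{Binomial}(M-r,D(p)).
\end{equation}
Let $f_r\equiv F_r'$. Lemma \ref{l1} in the Appendix shows that two economies give the same distribution of $(P,y_1,\dots,y_K)$ if and only if
\begin{equation}\label{equiv}
D(p)^rf_r(p)=\tilde D(p)^r\tilde f_r(p)\qquad\text{for all $p$ and } r=0,\dots,K.
\end{equation}

We build our examples near simple supplies. Given $D$, a \emph{baseline} consists of two functions on $[0,1]$. The first is a continuous positive density $\pi$, with distribution function $\Pi$. The second is a continuously differentiable $w$ with $w(0)=w(1)=0$ and $\inf_{0<p<1}w(p)/[p(1-p)]>0$. We require that
\[
G^*(p,y)\equiv\Pi(p)-w(p)[y-D(p)]
\]
have a positive derivative in $p$ on $[0,1]^2$, which can always be arranged by scaling $w$ down. Under the supply $G_j=G^*(\cdot,j/M)$, the price has density $\pi$, and $w$ determines where supply is steep.

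\begin{theorem}\label{t2}
Let $D_\theta$ be demand curves indexed by an open subset of $\mathbb R^d$, with $D_\theta(p)$ twice continuously differentiable in $(\theta,p)$. Fix $\theta_0$, a baseline for $D=D_{\theta_0}$, and $a\in\mathbb R^d$. Suppose that $H(p)\equiv a'\nabla_\theta\log D_{\theta_0}(p)$ is not identically zero and that
\begin{equation}\label{two}
\int_0^1H\pi\,dp=0,\qquad\int_0^1H'(1-D)w\,dp=0.
\end{equation}
Then there are $L,C,\tau_0>0$ such that the following holds for every $M\ge1$ and $0<\tau\le\tau_0$. There are two supplies satisfying Assumption \ref{a2} under which $D_{\theta_0}$ and $D_{\theta_0+\tau a/M}$, respectively, give exactly the same distribution of $(P,y_1,\dots,y_M)$. In both, each $G_j$ is within $C\tau$ of $G^*(\cdot,j/M)$ in the $C^1$ norm.
\end{theorem}

Condition \eqref{two} consists of just two linear equations in $a$, however many consumers are observed. If $d\ge3$ and the components of $\nabla_\theta\log D_{\theta_0}$ are linearly independent, it has a solution with $H\not\equiv0$ for every baseline. Identification then fails arbitrarily near every baseline. A logit with a quadratic price index is one such family.

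To see where the two equations come from, note that \eqref{equiv} requires $\int(D/\tilde D)^rf_r\,dp=1$ for each $r$. To first order in $\tau$, this says $\int Hf_r\,dp=0$ for $r\ge1$. At a baseline $f_r$ is affine in $r$, so \eqref{two} implies all $M$ of these equations. The proof adjusts supply so that the nonlinear equations hold exactly, and shows that supply remains upward sloping uniformly in $M$.

\section{A Logit Demand Model}

In this section we take $D(p)=\Lambda(\alpha+\beta p)$, where $\Lambda(z)=e^z/(1+e^z)$ and $\beta<0$. A \emph{logit economy} is such a demand curve together with a supply satisfying Assumption \ref{a2} for some $L$. There are now as many parameters as equations in \eqref{two}, and identification depends on their values.

\begin{theorem}\label{t3}
\begin{enumerate}[(i)]
\item If $|\beta|\Lambda(\alpha)>1$, there are $L,\tau>0$ such that for every $M\ge1$ two logit economies with constant $L$ have the same distribution of $(P,y_1,\dots,y_M)$, where one has parameters $(\alpha,\beta)$ and the other has price coefficient $\beta+\tau/M$.
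\item Among logit economies with $M\ge2$ and $|\beta|\Lambda(\alpha)\le1$, the distribution of $(P,y_1,y_2)$ determines $(\alpha,\beta)$.
\item Fix $L$ and a compact parameter set. There is a $C$ such that, for every $M$, any two logit economies in this class with the same distribution of $(P,y_1)$ have parameters within $C/M$ of each other.
\end{enumerate}
\end{theorem}

By (i) and (iii), the worst-case width of the identified set above the threshold has exact order $1/M$, for a compact parameter neighborhood and large enough $L$. This order is the same whether one consumer or every consumer is observed. It holds even though demand is correctly specified and preferences are independent of supply.

Part (i) also applies to the panel logit with unrestricted individual effects, which includes the case of equal effects. Part (ii) concerns identical consumers only. The threshold depends on how ties are resolved. If an indifferent consumer buys, we can exchange buying with not buying and $p$ with $1-p$, which puts $1-\Lambda(\alpha+\beta)$ in place of $\Lambda(\alpha)$.

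Identification below the threshold does not make the bias easy to remove. Our last result gives the same obstacle as in the linear model, near every value of the logit parameters.

\begin{theorem}\label{t4}
Fix $(\alpha,\beta)$ with $\beta<0$. There are $L,c,M_0>0$ such that the following holds for all $M\ge M_0$, $1\le K\le M$ and $n\ge1$. Every estimator of the price coefficient based on $n$ independent draws of $(P,y_1,\dots,y_K)$ has error at least
\[
c\min\left\{\frac1M,\ \frac M{\sqrt{nK(K-1)}}\right\}
\]
with probability at least $1/4$, in some logit economy with constant $L$ and parameters within $1/M$ of $(\alpha,\beta)$.
\end{theorem}

\section{Conclusion}

We have determined how far the $1/M$ approximation for linear panel demand can be uniformly improved. Under Assumption \ref{a1}, improving its order takes at least two consumers per market and many more than $M^4/K^2$ market-periods. In binary logit demand with unknown supply it takes at least as much data, and above an explicit threshold no amount is enough.

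Two questions remain. We have not shown that the bound in Theorem \ref{t4} is attained below the threshold. We have also not determined what identifies the logit coefficient there when individual effects are unrestricted.

{\small\singlespacing
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S. and P. A. Haile (2002). Identification of standard auction models. \emph{Econometrica} 70, 2107--2140.
\item Banafti, S. and T.-H. Lee (2022). Inferential theory for granular instrumental variables in high dimensions. arXiv:2201.06605.
\item Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman, and W. K. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
\item Cushing, M. J. and M. G. McGarvey (1985). Identification by disaggregation. \emph{American Economic Review} 75, 1165--1167.
\item Derksen, M., B. Kleijn, and R. de Vilder (2019). Clearing price distributions in call auctions. arXiv:1904.07583.
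\item Gabaix, X. and R. S. J. Koijen (2024). Granular instrumental variables. \emph{Journal of Political Economy} 132, 2274--2303.
\item Gopalan Ramachandran, G. (2026). Inference with granular instruments in large panels. arXiv:2607.02095.
\item Hahn, J. and W. K. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.
\item Hausman, J. A., W. K. Newey, and W. E. Taylor (1987). Efficient estimation and identification of simultaneous equation models with covariance restrictions. \emph{Econometrica} 55, 849--874.
\item Hausman, J. A. and W. E. Taylor (1983). Identification in linear simultaneous equations models with covariance restrictions: An instrumental variables interpretation. \emph{Econometrica} 51, 1527--1549.
\item Kennan, J. (1989). Simultaneous equations bias in disaggregated econometric models. \emph{Review of Economic Studies} 56, 151--156.
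\item MacKay, A. and N. H. Miller (2025). Estimating models of supply and demand: Instruments and covariance restrictions. \emph{American Economic Journal: Microeconomics} 17, 238--281.
\item Moon, S. and W. K. Newey (2026). Panel data estimation of individual demand in markets with many consumers. arXiv:2606.11047.
\item Qian, E. (2023). Heterogeneity-robust granular instruments. arXiv:2304.01273, revised 2026.
\item Rotnitzky, A., D. R. Cox, M. Bottai, and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sargan, J. D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vickrey, W. (1961). Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance} 16, 8--37.
\end{list}}

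\appendix
\section{Appendix}

Throughout, $s\equiv\sqrt{nK(K-1)}$, with $1/0=\infty$. The letter $C$ denotes constants that may change between lines and never depend on $n$, $K$, $M$ or the small quantities $\tau$ and $\epsilon$.

We use Le Cam's two point argument (Tsybakov, 2009, Chapter 2). If the data distributions of two economies have Kullback--Leibler divergence at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. Any estimator then errs by at least half the gap between the two coefficients with probability at least $1/4$ in one of them.

\subsection*{Proof of Theorem \ref{t1}}
\begin{proof}
\emph{Lower bound.} For $\mu\in[-1/2,-1/4]$ and $\kappa\in[1/2,2/3]$, set $\alpha_{im}=\phi_t=\gamma=0$ and take independent normal shocks with
\[
b=\frac\kappa M,\quad\sigma^2=1+b^2,\quad\beta=\mu-b,\quad\delta-\beta=\frac{\sigma^2}\kappa,\quad
Var(\varepsilon_{mt})=\frac{\sigma^4}{\kappa^2}-\frac{\sigma^2}M.
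\]
Then $\beta\in[-7/6,-1/4]$, $\delta-\beta\in[3/2,5/2]$, $\sigma^2\in[1,13/9]$ and $Var(\varepsilon_{mt})\in[4/5,25/4]$. Hence Assumption \ref{a1} holds.

Since $\lambda=\kappa/\sigma^2$, we have $Var(p_{mt})=1$ and $Cov(p_{mt},\eta_{imt})=b$. Let $\iota$ be a vector of $K$ ones. The data are $NT\le4n$ independent draws from
\[
p\sim N(0,1),\qquad(q_1,\dots,q_K)'\mid p\sim N(\mu p\iota,\Sigma_b),\qquad\Sigma_b=(1+b^2)I-b^2\iota\iota'.
\]
The matrix $\Sigma_b$ has eigenvalue $V_1=1-(K-1)b^2$ along $\iota$ and eigenvalues $V_2=\dots=V_K=1+b^2$ on its orthogonal complement. All are at least $8/9$, because $(K-1)/M^2\le1/4$.

Let a tilde mark a second such economy. Using $z-1-\log z\le(z-1)^2/z$, the divergence for one draw is
\begin{align*}
\frac12\sum_{j=1}^K\left(\frac{V_j}{\tilde V_j}-1-\log\frac{V_j}{\tilde V_j}\right)+\frac{K(\mu-\tilde\mu)^2}{2\tilde V_1}
&\le\sum_{j=1}^K(V_j-\tilde V_j)^2+K(\mu-\tilde\mu)^2\\
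&=K(K-1)(b^2-\tilde b^2)^2+K(\mu-\tilde\mu)^2.
\end{align*}
Since $|b^2-\tilde b^2|\le(4/3)|\kappa-\tilde\kappa|/M^2$, the divergence for the sample is at most
\[
8s^2(\kappa-\tilde\kappa)^2/M^4+4nK(\mu-\tilde\mu)^2.
\]
This is at most $1/4$ if $\kappa=\tilde\kappa$ and $\mu-\tilde\mu=1/(4\sqrt{nK})$. It is also at most $1/4$ if $\mu=\tilde\mu$ and $\kappa-\tilde\kappa=\min\{1,M^2/s\}/6$. Therefore
\[
R\ge\max\left\{\frac1{8\sqrt{nK}},\ \frac1{12}\min\left\{\frac1M,\frac Ms\right\}\right\}\ge\frac\rho{20}.
\]

\emph{Upper bound.} Suppose the pairs $(x_l,y_l)$ have mean zero and are i.i.d.\ over market-periods $l$. Since $\sum_lW_{ll}=\sum_{l,l'}W_{ll'}^2=n$, we have $E\langle x,y\rangle=E[x_1y_1]$ and
\begin{align*}
n^2Var\langle x,y\rangle&=\sum_lW_{ll}^2Var(x_1y_1)+\sum_{l\ne l'}W_{ll'}^2\left(E[x_1^2]E[y_1^2]+E[x_1y_1]^2\right)\\
&\le2n\left(E[x_1^4]E[y_1^4]\right)^{1/2}.
\end{align*}
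Let $e\equiv K^{-1}\sum_{i\le K}\eta_i$ and $\hat v\equiv\langle u,u\rangle$. Assumption \ref{a1} gives $E[e_{mt}^4]\le3A/K^2$, $E[u_{mt}^4]\le C$, $v\ge A^{-3}$, and $E[u_{mt}e_{mt}]=\lambda\sigma^2/M$ with $A^{-2}\le\lambda\sigma^2\le A^{3/2}$.

For $K\ge2$, let $U\equiv[K(K-1)]^{-1}\sum_{i\ne j}\langle\eta_i,\eta_j\rangle$. The terms for distinct unordered pairs are uncorrelated, with mean zero and variance $\sigma^4/n$. Hence $E[U^2]=2\sigma^4/s^2$. By Chebyshev's inequality there is a $C_1$ such that, with probability at least $0.95$,
\[
|\hat v-v|\le\frac{C_1}{\sqrt n},\qquad
\left|\langle u,e\rangle-\frac{\lambda\sigma^2}M\right|\le\frac{C_1}{\sqrt{nK}},\qquad
|U|\le\frac{C_1}s,
\]
where the last inequality is omitted if $K=1$. We work on this event and choose $n_0$ so that $\hat v\ge v/2$.

Because $Wp=Wu$ and $Wq_i=\beta Wu+W\eta_i$,
\[
\hat b\equiv\hat\beta-\beta=\frac{\langle u,e\rangle}{\hat v},\qquad|\hat b|\le C\left(\frac1M+\frac1{\sqrt{nK}}\right).
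\]
Let $C_2\equiv2A^2C_1$ and $C_0\equiv C_2^2$. If $s\le C_2M^2$, then $1/M\le C_2M/s$, so $|\hat b|\le C\rho$.

If $s>C_2M^2$, then $K\ge2$ and $nK\ge s^2/M\ge C_2^2M^2$. It follows that $\langle u,e\rangle\ge1/(2A^2M)$, and in particular $\hat b>0$. Expanding the residuals gives $\hat c=U-\hat b^2\hat v$, so
\[
\tilde\beta-\beta=\hat b-\sqrt{\max\{\hat b^2-U/\hat v,0\}}.
\]
For $t>0$ and real $x$, we have $|t-\sqrt{\max\{t^2-x,0\}}|\le|x|/t$, as is seen by treating $x\le t^2$ and $x>t^2$ separately. Hence $|\tilde\beta-\beta|\le|U|/\langle u,e\rangle\le C_2M/s\le C\rho$.
\end{proof}

\subsection*{Two Lemmas for the Discrete Choice Model}

The first lemma rests on the property, familiar from Vickrey (1961), that raising the values of buyers does not change the lowest clearing price.

\begin{lemma}\label{l1}
Under Assumption \ref{a2}:
\begin{enumerate}[(i)]
\item $\Pr(P\in dp,\ y_1=\dots=y_r=1)=D(p)^rf_r(p)\,dp$ for $0\le r\le M$. Two economies have the same distribution of $(P,y_1,\dots,y_K)$ if and only if \eqref{equiv} holds.
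\item $f_r\ge1/L$ for all $r$, and $0<F_r(p)-F_{r+1}(p)\le L/M$ for $r<M$ and $0<p<1$.
\item Let $\nu_D$ be the law under which $p$ is uniform and, given $p$, the $y_1,\dots,y_K$ are i.i.d.\ Bernoulli$(D(p))$. The density of $(P,y_1,\dots,y_K)$ with respect to $\nu_D$ is at least $1/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q_r(p)\equiv r+\sum_{i>r}q_i(p)$. By monotonicity, $P_r\le p$ if and only if $c_{Q_r(p)}\le p$, which gives \eqref{Fr}. Since $Q_r\ge Q$, we have $P_r\ge P$.

If consumers $1,\dots,r$ all buy at $P$, then $Q_r(P)=Q(P)$, so $P_r=P$ and they all buy at $P_r$. Conversely, if they all buy at $P_r$, they buy at the weakly lower price $P$. The two events thus coincide, and on them $P=P_r$. The formula follows because $P_r$ is independent of $\xi_1,\dots,\xi_r$. By exchangeability and inclusion--exclusion, these measures for $r\le K$ determine the distribution of $(P,y_1,\dots,y_K)$.

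(ii) The expectation in \eqref{Fr} is nonincreasing in the binomial success probability, and $D'<0$. Hence $f_r\ge E[G'_{r+B}]\ge1/L$. Also
\[
F_r-F_{r+1}=(1-D)E[G_{r+B_1}-G_{r+B_1+1}],\qquad B_1\sim\text{Binomial}(M-r-1,D),
\]
and Assumption \ref{a2}(iii) applies.

(iii) Fix a vector in $\{0,1\}^M$ with $j$ ones, and suppose $(q_i(c_j))_{i\le M}$ equals it. Then $P\le c_j$. For $p<c_j$ we have $c_{Q(p)}\ge c_j>p$, so $P=c_j$. The joint density of the price and this purchase vector is therefore at least $G_j'D^j(1-D)^{M-j}$. Use $G_j'\ge1/L$ and sum over the unsampled consumers.
\end{proof}

The second lemma shows that we may choose the densities $f_r$ first and find a supply afterwards. Fix $D$ and a baseline, and define
\[
u_0\equiv\tfrac12\min_p[1-D(p)],\qquad\Omega\equiv\{x\in\mathbb C:|x|\le1+2/u_0\},
\]
\[
k^*(p,x)\equiv\pi(p)-x\,[w(1-D)]'(p).
\]
Call $k$ \emph{admissible} if it is continuous on $[0,1]\times\Omega$, holomorphic in $x$ in the interior of $\Omega$, real for real $x$, and satisfies $\int_0^1k(p,x)\,dp=1$ for all $x\in\Omega$. The function $k^*$ is admissible.

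We need one estimate for finite differences. Let $\varphi$ be continuous on $\Omega$ and holomorphic in its interior. Its $l$th difference along points of $[0,1]$ spaced $1/M$ apart equals $\pm M^{-l}$ times an average of $\varphi^{(l)}$. Cauchy's inequality on discs of radius $2/u_0$ then gives
\begin{equation}\label{cauchy}
|\Delta^l\varphi|\le l!\left(\frac{u_0}{2M}\right)^l\sup_\Omega|\varphi|.
\end{equation}

\begin{lemma}\label{l2}
There are $\epsilon_0,L,C>0$, depending only on $D$ and the baseline, with the following property. Let $M\ge1$ and $\epsilon\le\epsilon_0$. Let $D^\circ$ be a demand curve with $\|D^\circ-D\|_{C^1}\le\epsilon$, and let $k$ be admissible with $|k-k^*|\le\epsilon$. Then there is a supply satisfying Assumption \ref{a2} under which the demand curve $D^\circ$ gives
\[
f_r(p)=k(p,r/M),\qquad r=0,\dots,M.
\]
Moreover $\|G_j-G^*(\cdot,j/M)\|_{C^1}\le C\epsilon$ for all $j$.
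\end{lemma}

\begin{proof}
Take $\epsilon_0\le u_0$, so that $u\equiv1-D^\circ\ge u_0$. Let $Z(p,x)\equiv\int_0^p(k-k^*)(t,x)\,dt$. It vanishes at $p=0$ and $p=1$, and $|\partial_pZ|\le\epsilon$. Hence $|Z|\le2\epsilon p(1-p)$. For $0\le l\le M$, let $Z_l(p)$ be the $l$th forward difference at $i=0$ of the sequence $i\mapsto Z(p,1-i/M)$. Define $G_j\equiv X_j+S_j$, where
\[
X_j\equiv\Pi-w(1-D)\frac{j/M-D^\circ}{1-D^\circ},\qquad
S_j\equiv\sum_{l=0}^{M-j}\binom{M-j}l\frac{Z_l}{u^l}.
\]

We first compute \eqref{Fr}. Let $J=r+B$ with $B\sim\text{Binomial}(M-r,D^\circ)$. Then $E[J/M]-D^\circ=(r/M)(1-D^\circ)$, so
\[
E[X_J]=\Pi-\frac rMw(1-D)=\int_0^pk^*(t,r/M)\,dt.
\]
Since $M-J\sim\text{Binomial}(M-r,u)$, we have $E\binom{M-J}l=\binom{M-r}lu^l$. Newton's forward difference formula gives
\[
E[S_J]=\sum_{l=0}^{M-r}\binom{M-r}lZ_l=Z(p,r/M).
\]
Adding the two displays yields $F_r(p)=\int_0^pk(t,r/M)\,dt$.

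It remains to check Assumption \ref{a2}. Applying \eqref{cauchy} to $Z$ and $\partial_pZ$ gives
\[
|Z_l|\le2\epsilon p(1-p)\,l!\left(\frac{u_0}{2M}\right)^l,\qquad
|Z_l'|\le\epsilon\,l!\left(\frac{u_0}{2M}\right)^l.
\]
We also have $\binom{M-j}l\le M^l/l!$ and, for $j<M$,
\[
\binom{M-j}l-\binom{M-j-1}l=\binom{M-j-1}{l-1}\le\frac{lM^{l-1}}{l!}.
\]
Consequently
\begin{align*}
|S_j|&\le2\epsilon p(1-p)\sum_{l\ge0}2^{-l}=4\epsilon p(1-p),\\
M|S_j-S_{j+1}|&\le2\epsilon p(1-p)\sum_{l\ge0}l2^{-l}=4\epsilon p(1-p),\\
|S_j'|&\le\epsilon\sum_{l\ge0}2^{-l}\left(1+l|u'|/u_0\right)\le C\epsilon.
\end{align*}
Next, $\|X_j-G^*(\cdot,j/M)\|_{C^1}\le C\epsilon$ and $M(X_j-X_{j+1})=w(1-D)/(1-D^\circ)$. Since $w\le Cp(1-p)$, we obtain $G_j(0)=0$, $G_j(1)=1$, and
\[
\|G_j-G^*(\cdot,j/M)\|_{C^1}\le C\epsilon,\qquad|M(G_j-G_{j+1})-w|\le C\epsilon p(1-p).
\]
Both $\partial_pG^*$ and $w/[p(1-p)]$ are bounded and bounded away from zero. Assumption \ref{a2} therefore holds for small enough $\epsilon_0$, with $L$ independent of $M$.
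\end{proof}

\subsection*{Proof of Theorem \ref{t2}}
\begin{proof}
Let $\tilde D\equiv D_{\theta_0+\tau a/M}$ and $h\equiv(M/\tau)\log(\tilde D/D)$. For small $\tau$, Taylor's theorem gives $\|\tilde D-D\|_{C^1}\le C\tau/M$ and $|h-H|\le C\tau/M$. Define
\[
g(p,x)\equiv h(p)\int_0^1e^{-t\tau xh(p)}\,dt,\qquad\text{so that}\qquad e^{-\tau xh}=1-\tau xg.
\]
The function $g$ is entire in $x$, and $|g-H|\le C\tau$ on $[0,1]\times\Omega$. Let
\[
z(x)\equiv\frac{\int_0^1g(p,x)k^*(p,x)\,dp}{\int_0^1g(p,x)H(p)\pi(p)\,dp}.
\]
For small $\tau$ the denominator has modulus at least $\frac12\int H^2\pi\,dp>0$ on $\Omega$. Integration by parts gives
\begin{equation}\label{parts}
\int_0^1Hk^*\,dp=\int_0^1H\pi\,dp+x\int_0^1H'(1-D)w\,dp,
\end{equation}
which is zero by \eqref{two}. The numerator thus equals $\int(g-H)k^*\,dp$, and $|z|\le C\tau$ on $\Omega$.

Now set
\[
k\equiv k^*-zH\pi,\qquad\tilde k\equiv e^{-\tau xh}k=k-\tau xgk.
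\]
We have $\int k\,dp=1$ because $\int H\pi\,dp=0$. The definition of $z$ gives $\int gk\,dp=0$, so $\int\tilde k\,dp=1$ as well. Both functions are therefore admissible, and both are within $C\tau$ of $k^*$.

For $\tau$ below a bound independent of $M$, Lemma \ref{l2} applies to $(D,k)$ and to $(\tilde D,\tilde k)$. The resulting economies satisfy
\[
\tilde f_r=e^{-\tau rh/M}f_r=(D/\tilde D)^rf_r,\qquad r=0,\dots,M.
\]
This is \eqref{equiv} with $K=M$, and Lemma \ref{l1}(i) completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{t3}}
\begin{proof}
(i) Choose $p_0$ with $1/[|\beta|\Lambda(\alpha)]<p_0<1$, and let $a=(-p_0,1)'$. Then
\[
H=(1-D)(p-p_0),\qquad H'=(1-D)\left[1+|\beta|D\cdot(p-p_0)\right].
\]
Both $H$ and $H'$ are negative at $0$ and positive at $1$. Hence each of
\[
\int_0^1He^{tp}\,dp,\qquad\int_0^1H'(1-D)p(1-p)e^{tp}\,dp
\]
is negative for sufficiently negative $t$ and positive for sufficiently positive $t$. Let $t_1$ and $t_2$ be respective zeros. Take $\pi$ proportional to $e^{t_1p}$, and take $w$ to be a small positive multiple of $p(1-p)e^{t_2p}$. This is a baseline satisfying \eqref{two}, so Theorem \ref{t2} applies.

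(ii) Suppose two such economies have the same distribution of $(P,y_1,y_2)$ and different parameters. Let $\psi\equiv D/\tilde D$. By \eqref{equiv},
\begin{equation}\label{mom}
\int\psi\,dF_1=1,\qquad\int\psi^2\,dF_2=1.
\end{equation}
Since $f_1>0$ and $\psi\not\equiv1$, the function $\psi-1$ takes both signs. The two linear indices therefore have different slopes and take a common value $z_0$ at some $p_0\in(0,1)$. Label the economies so that $\tilde\beta<\beta$. Equation \eqref{mom} holds under either labeling.

For $t\in[\tilde\beta,\beta]$, let $D_t(p)\equiv\Lambda(z_0+t(p-p_0))$. Then $\log\psi=\int_{\tilde\beta}^\beta(1-D_t)(p-p_0)\,dt$, and
\[
(\log\psi)'=\int_{\tilde\beta}^\beta(1-D_t)\left[1-|t|D_t\cdot(p_0-p)\right]dt.
\]
Since $D_t(0)=\Lambda(z_0+|t|p_0)$ increases with $|t|$,
\[
|t|D_t(p)(p_0-p)\le|t|D_t(0)p_0<|\tilde\beta|\Lambda(\tilde\alpha)\le1.
\]
Thus $\psi'>0$. By Lemma \ref{l1}(ii),
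\[
\int\psi\,dF_2=\int\psi\,dF_1+\int_0^1\psi'(F_1-F_2)\,dp>1.
\]
Jensen's inequality gives $\int\psi^2\,dF_2>1$, which contradicts \eqref{mom}.

(iii) Let $\chi\equiv D-\tilde D$ and $\|\chi\|_{C^1}\equiv\sup|\chi|+\sup|\chi'|$. By Lemma \ref{l1} and integration by parts,
\[
\left|E[\chi(P)(y_1-D(P))]\right|=\left|\int_0^1(\chi D)'(F_0-F_1)\,dp\right|\le\frac LM\|\chi\|_{C^1}.
\]
The same bound holds with $\tilde D$ in place of $D$, and the expectation is taken under the same distribution. Subtracting, and using $f_0\ge1/L$, gives
\[
\int_0^1\chi^2\,dp\le LE[\chi(P)^2]\le\frac{2L^2}M\|\chi\|_{C^1}.
\]
Write $\theta=(\alpha,\beta)$. On a compact parameter set, $\|\chi\|_{C^1}\le C\|\theta-\tilde\theta\|$. Also $|\alpha-\tilde\alpha+(\beta-\tilde\beta)p|\le C|\chi(p)|$, so $\|\theta-\tilde\theta\|^2\le C\int\chi^2\,dp$. Together these give $\|\theta-\tilde\theta\|\le C/M$.
\end{proof}

\subsection*{Proof of Theorem \ref{t4}}
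\begin{proof}
Let $a=(-1/2,1)'$, so that $H=(1-D)(p-1/2)$. As in the preceding proof, choose $\pi$ with $\int H\pi\,dp=0$, and let $w$ be a small positive multiple of $p(1-p)$. The second equation in \eqref{two} may now fail.

Define $\tilde D,h,g,z$ as in the proof of Theorem \ref{t2}. By \eqref{parts}, $|z(1/M)|\le C(\tau+1/M)$. Set
\[
k\equiv k^*-z(1/M)H\pi,\qquad\zeta(x)\equiv\tau x\int_0^1gk\,dp,\qquad\tilde k\equiv e^{-\tau xh}k+\zeta\pi.
\]
Then $|\zeta|\le C\tau$ on $\Omega$ and $\zeta(0)=\zeta(1/M)=0$. Both $k$ and $\tilde k$ are admissible and within $C(\tau+1/M)$ of $k^*$. For small $\tau$ and $M\ge M_0$, Lemma \ref{l2} gives two logit economies with
\[
\tilde D^r\tilde f_r-D^rf_r=\tilde D^r\pi\,\zeta(r/M),\qquad r=0,\dots,M.
\]

Let $\nu\equiv\nu_{\tilde D}$, and let $\Phi$ be the $\nu$-density of $(P,y_1,\dots,y_K)$ in the second economy minus that in the first. For a set $I$ of $r$ sampled consumers, Lemma \ref{l1}(i) gives
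\[
E_\nu\Big[\Phi\prod_{i\in I}\frac{y_i}{\tilde D}\ \Big|\ p\Big]=\pi\,\zeta(r/M),\qquad\text{and hence}\qquad
E_\nu\Big[\Phi\prod_{i\in I}\Big(\frac{y_i}{\tilde D}-1\Big)\ \Big|\ p\Big]=\pi\,\zeta_r,
\]
where $\zeta_r$ is the $r$th forward difference of $\zeta$ at $0$ with step $1/M$. We have $\zeta_0=\zeta_1=0$, and \eqref{cauchy} gives $|\zeta_r|\le C\tau\,r!\,[u_0/(2M)]^r$.

Given $p$, the products $\prod_{i\in I}(y_i/\tilde D-1)$ form an orthogonal basis for functions of $(y_1,\dots,y_K)$. Their squared norms are $[(1-\tilde D)/\tilde D]^r\ge u_0^r$. For $2\le r\le K\le M$ we have $\binom Kr(r!)^2\le2K(K-1)M^{2r-4}$. Parseval's identity therefore gives
\[
\int\Phi^2\,d\nu\le C\tau^2\sum_{r=2}^K\binom Kr(r!)^2\left(\frac{u_0}{4M^2}\right)^r\le\frac{C\tau^2K(K-1)}{M^4}.
\]
By Lemma \ref{l1}(iii), the chi-square divergence of the first economy from the second is at most $L\int\Phi^2\,d\nu$. It bounds the Kullback--Leibler divergence, which for $n$ draws is thus at most $C\tau^2s^2/M^4$.

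Take $\tau=\tau_1\min\{1,M^2/s\}$ for a small constant $\tau_1\le1/2$. The divergence is then at most $1/2$, the parameters are within $1/M$ of each other, and the price coefficients differ by $\tau_1\min\{1/M,M/s\}$. The two point argument gives the result with $c=\tau_1/2$.
\end{proof}

\end{document}
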